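# Evolutionary Dynamics and Strong Swap Regret via a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong swap regret compares a learner's payoff with the payoff of the best measurable transformation of its own mixed strategies. Piliouras et al. (2022) proved that the replicator dynamics (RD) minimizes this regret in self-play in generic $2\times 2$ games, by classifying the games and determining the long-run behavior of the orbits in each class. We prove their theorem with one change of variables. For an RD learner with two actions, the gain from any deviation is an integral over the segment joining the initial and final strategies, and a constant deviation maximizes this integral. Strong swap regret therefore equals external regret at every time, and is bounded by a constant that depends only on the initial strategy. The proof needs no classification of games, no genericity, and no assumption on the opponent.

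## 1. Introduction

Learning dynamics in games often fail to settle at an equilibrium, and regret offers a way to assess their performance whether or not they do. The strength of a regret guarantee depends on the alternatives with which the learner is compared. External regret uses fixed actions (Hannan, 1957), while swap regret allows each action to be replaced by another (Blum and Mansour, 2007). The $\Phi$-regret framework allows any chosen family of maps on the mixed strategies (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007; Gordon et al., 2008).

Piliouras et al. (2022) considered the family of all measurable maps, and called the resulting quantity *strong swap regret*. Their main theorem says that the replicator dynamics (RD) minimizes it in self-play in every generic $2\times2$ game. Their proof, the only one we know of, has three cases. With no pure Nash equilibrium, they reduce to rescaled zero-sum games, prove that orbits are periodic using a conserved quantity and the Poincaré–Bendixson theorem, and compute conditional averages along each orbit. With one pure equilibrium, they use convergence of RD in dominance solvable games. With two, they use convergence in potential games, together with a second conserved quantity for orbits that approach the mixed equilibrium.

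Two earlier ideas point to a shorter route. The first is the classical observation that the regret of RD against a fixed action is the increment of that action's log-probability (see Sorin, 2009). Piliouras et al. (2022, Theorem 5.2) cancel these increments over successive crossings of a single interval of strategies, assuming that the trajectory never turns back inside it. This is the closest precursor of our argument. The second idea is that regret against a deviation telescopes when the deviation is generated by a potential. It is developed for gradient dynamics by Ahunbay (2024), and for gradient descent, mirror descent and follow-the-regularized-leader by Soleymani et al. (2026), under regularity conditions on the deviation.

In this paper, we observe that for RD with two actions, every measurable deviation has such a potential, given by a one-dimensional integral whose integrand is monotone in the deviation. The best deviation can thus be read off directly, and it is constant. This proves the theorem of Piliouras et al. (2022) in a few lines. It also gives the exact value of the regret, against any opponent.

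Sections 2 and 3 fix the setting and the notions of regret. Section 4 contains the entire proof. Section 5 recovers two further results of Piliouras et al. (2022) from the same calculation, and Section 6 discusses related work. Statement numbers for their paper refer to its arXiv version.

## 2. Preliminaries

We begin with the learning model, and then specialize it to games.

### 2.1 Online Learning and Replicator Dynamics

A learner has a finite action set $\mathcal A$. At each time $t\ge0$ it plays a mixed strategy $x^t\in\Delta(\mathcal A)$ and earns $\langle x^t,u^t\rangle$, where the utility vector $u^t\in\mathbb R^{\mathcal A}$ is a bounded measurable function of $t$. We write $e_i$ for the pure strategy $i$, and call a strategy *interior* if all its entries are positive.

The learner *follows RD* (Taylor and Jonker, 1978) if $t\mapsto x^t$ is Lipschitz and, for almost every $t$,

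$$
\dot x_i^t=x_i^t\big(u_i^t-\langle x^t,u^t\rangle\big),\qquad i\in\mathcal A. \tag{1}
$$

Equation (1) gives $x_i^t=x_i^0\exp\int_0^t\big(u_i^r-\langle x^r,u^r\rangle\big)\,\mathrm dr$. A trajectory that starts in the interior therefore stays there at all finite times.

### 2.2 Games

A two-player game is given by payoff matrices $A$ and $B$. At the profile $(x,y)$, the row player earns $x^\top Ay$ and the column player earns $x^\top By$. In *self-play*, both players follow RD, with utility vectors $Ay^t$ and $B^\top x^t$ respectively.

Piliouras et al. (2022) call a $2\times2$ game *generic* if best responses to pure strategies are unique, and both $a_{11}-a_{12}-a_{21}+a_{22}$ and $b_{11}-b_{12}-b_{21}+b_{22}$ are nonzero. Our proof does not use this condition.

## 3. From External Regret to Strong Swap Regret

We next define the quantities to be compared. A *deviation* is a Borel measurable map $\phi:\Delta(\mathcal A)\to\Delta(\mathcal A)$. (Remark 4.4 covers Lebesgue measurable maps.) Its gain up to time $T$ is

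$$
R^T(\phi)=\int_0^T\langle\phi(x^t)-x^t,u^t\rangle\,\mathrm dt .
$$

**Definition 3.1.** The *external regret* $R^T_{\mathrm{ext}}$ is the maximum of $R^T(\phi)$ over the constant deviations $\phi\equiv e_i$. The *strong swap regret* $R^T_{\mathrm{strong}}$ is the supremum of $R^T(\phi)$ over all deviations. The learner *minimizes strong swap regret* if $R^T_{\mathrm{strong}}=o(T)$ as $T\to\infty$.

The supremum is taken separately for each $T$, so the bound we seek must be uniform in $\phi$. Such a bound also controls every smaller class of deviations, including those defining swap regret and the mosaic regret of Piliouras et al. (2022).

## 4. Analysis of Replicator Dynamics with Two Actions

The plan is to integrate with respect to the learner's strategy in place of time. We first recall the rule that permits this, then apply it to a single learner, and finally deduce the result for games.

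### 4.1 Substitution along a Path

We need the substitution rule for a measurable integrand and a path that may reverse direction. The rule is classical (see Serrin and Varberg, 1969), and we include a proof. As usual, $\int_a^b=-\int_b^a$.

**Lemma 4.1.** *Let $I$ be a compact interval, let $t\mapsto p^t$ be a Lipschitz map from $[0,T]$ to $I$, and let $h:I\to\mathbb R$ be bounded and Borel measurable. Then*

$$
\int_0^T h(p^t)\,\dot p^t\,\mathrm dt=\int_{p^0}^{p^T}h(s)\,\mathrm ds .
$$

*Proof.* If $h$ is continuous and $H'=h$, the chain rule shows that both sides equal $H(p^T)-H(p^0)$. In general, each side is the integral of $h$ against a finite signed Borel measure on $I$. On the left it is the image of $\dot p^t\,\mathrm dt$ under $t\mapsto p^t$, and on the right it is, up to sign, Lebesgue measure between $p^0$ and $p^T$. These two measures agree on continuous functions, so they are equal. ∎

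### 4.2 Strong Swap Regret Equals External Regret

We can now compute the gain of every deviation at once.

**Theorem 4.2.** *Suppose a learner with two actions follows RD from an interior strategy $x^0$, against arbitrary bounded measurable utilities. Then for every $T\ge0$,*

$$
R^T_{\mathrm{strong}}=R^T_{\mathrm{ext}}=\max_{i\in\{1,2\}}\ln\frac{x_i^T}{x_i^0}\;\le\;\ln\frac1{\min(x_1^0,x_2^0)} .
$$

*Proof.* Fix $T$, label the actions so that $x_1^T\ge x_1^0$, and put $p^t=x_1^t$. The range of $p^t$ on $[0,T]$ is a compact subinterval of $(0,1)$, and (1) reads

$$
\dot p^t=p^t(1-p^t)(u_1^t-u_2^t). \tag{2}
$$

Given a deviation $\phi$, let $f(s)\in[0,1]$ be the probability that $\phi(s,1-s)$ assigns to action 1. By (2) and Lemma 4.1,

$$
R^T(\phi)=\int_0^T\big(f(p^t)-p^t\big)(u_1^t-u_2^t)\,\mathrm dt
=\int_0^T\frac{f(p^t)-p^t}{p^t(1-p^t)}\,\dot p^t\,\mathrm dt
=\int_{p^0}^{p^T}\frac{f(s)-s}{s(1-s)}\,\mathrm ds . \tag{3}
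$$

Since $f\le1$ and $p^0\le p^T$, the last integral is at most $\int_{p^0}^{p^T}\mathrm ds/s=\ln(p^T/p^0)$, with equality for the constant deviation $\phi\equiv e_1$. Both regrets therefore equal $\ln(x_1^T/x_1^0)$. By our labeling this is the larger of the two logarithms in the statement, and the final bound follows from $x_1^T\le1$. ∎

Equation (3) has a simple interpretation. Whatever a deviation gains while the learner moves up through a set of strategies, it loses when the learner moves back down through that set. Only the net movement from $p^0$ to $p^T$ contributes.

### 4.3 Self-Play in $2\times2$ Games

The main theorem of Piliouras et al. (2022), which they prove case by case in Propositions 4.9 and 4.10 and Lemma 4.11, now follows.

**Theorem 4.3.** *In every $2\times2$ game, generic or not, RD in self-play from an interior initial condition $(x^0,y^0)$ minimizes strong swap regret for both players. At every time, their strong swap regrets are at most $\ln(1/\min_i x_i^0)$ and $\ln(1/\min_j y_j^0)$ respectively.*

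*Proof.* The utility vectors $Ay^t$ and $B^\top x^t$ are bounded and continuous in $t$. Apply Theorem 4.2 to each player. ∎

The interior initial condition, which the original proof also uses, is necessary. A player who starts at a strictly dominated pure strategy stays there and incurs linear regret.

**Remark 4.4.** Both theorems also hold if deviations are only required to be Lebesgue measurable. It suffices to extend Lemma 4.1. A bounded Lebesgue measurable $h$ agrees with a bounded Borel function $\tilde h$ outside a Borel null set $N$. The lemma, applied to the indicator $\mathbf 1_N$, gives $\int_0^r\mathbf 1_N(p^t)\,\dot p^t\,\mathrm dt=0$ for every $r\le T$. Hence $\mathbf 1_N(p^t)\,\dot p^t=0$ for almost every $t$, and so $h(p^t)\,\dot p^t=\tilde h(p^t)\,\dot p^t$ for almost every $t$. Both sides of the lemma are thus well defined for $h$, and take the same values as for $\tilde h$.

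## 5. Linking the Calculation to Conditional Time-Averages

Piliouras et al. (2022) also study the part of the history during which the learner's strategy lies in a prescribed set. We did not need these results above, but they follow from the same calculation. Throughout this section, the learner has two actions and follows RD from an interior strategy, $p^t=x_1^t$, and $S\subseteq(0,1)$ is a Borel set.

### 5.1 Regret on Part of the History

Their Theorem 5.2 bounds the regret accumulated while $p^t$ lies in an interval, provided every visit crosses the interval completely. That proviso can be dropped, and the interval can be replaced by $S$.

**Proposition 5.1.** *For each action $i$ and every $T\ge 0$,*

$$
\int_0^T\mathbf 1_S(p^t)\big(u_i^t-\langle x^t,u^t\rangle\big)\,\mathrm dt\le\ln\frac1{\min(x_1^0,x_2^0)} .
$$

*Proof.* The left side is $R^T(\phi)$, where $\phi(x)=e_i$ if $x_1\in S$ and $\phi(x)=x$ otherwise. Apply Theorem 4.2. ∎

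### 5.2 The Opponent's Average Strategy

Their Proposition 4.8 says that along a periodic orbit, the opponent's average strategy, conditioned on the learner's strategy, is the equilibrium strategy. We obtain an exact formula that does not require periodicity.

**Proposition 5.2.** *Let the learner be the row player in a $2\times2$ game with $\alpha=a_{11}-a_{12}-a_{21}+a_{22}\ne0$. Suppose the game has an interior Nash equilibrium, in which the column player uses $(q,1-q)$. If $\tau=\int_0^T\mathbf 1_S(p^t)\,\mathrm dt$ is positive, then*

$$
\frac1\tau\int_0^T\mathbf 1_S(p^t)\,y_1^t\,\mathrm dt=q+\frac1{\alpha\tau}\int_{p^0}^{p^T}\frac{\mathbf 1_S(s)}{s(1-s)}\,\mathrm ds .
$$

*Proof.* The difference $(Ay)_1-(Ay)_2$ is affine in $y_1$ with slope $\alpha$. It vanishes at $y_1=q$, because the row player is indifferent at an interior equilibrium. By (2),

$$
\alpha(y_1^t-q)=\frac{\dot p^t}{p^t(1-p^t)} .
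$$

Multiply by $\mathbf 1_S(p^t)$, integrate using Lemma 4.1, and divide by $\alpha\tau$. ∎

Over a full period of a periodic orbit we have $p^T=p^0$, so the conditional average is exactly $q$. Shrinking $S=[\sigma-\varepsilon,\sigma+\varepsilon]$ to a visited strategy $\sigma$ recovers their statement. On any orbit, the conditional average tends to $q$ if $S$ is bounded away from $0$ and $1$ and $\tau\to\infty$.

## 6. Discussion

Several recent works show that standard learning algorithms control more than external regret. Piliouras et al. (2026) note that RD with two actions has bounded ordinary swap regret, because with two actions a bound on external regret gives a bound on swap regret. That implication holds for any algorithm, and it fails for strong swap regret (Piliouras et al., 2022, Theorem 5.1). Cai et al. (2025) show that gradient descent controls proximal deviations. Su and Vlatakis-Gkaragkounis (2026) use a path-independence property, related to (3), to compute an optimizer's reward against a continuous-time learner.

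In the language of Soleymani et al. (2026), equation (3) says that the one-form attached to a deviation is exact. They also observe that dimension one is special: for interval action spaces and continuous losses, the equilibrium notion defined by exact deviations coincides with correlated equilibrium. Their regret bounds concern discrete time and sufficiently regular deviations. The bound for gradient descent, for example, depends on the Lipschitz constant of $x-\phi(x)$. Strong swap regret requires a bound that is uniform over all measurable deviations, and in (3) this comes from the single inequality $f\le1$.

Our proof shows that the theorem of Piliouras et al. (2022) depends only on the learner having two actions. The same guarantee holds for any two-action RD player in any finite game, whatever the other players do. It does not extend to three actions, as their example of Rock–Paper–Scissors with identical initial strategies shows. With three actions, a trajectory can return to its starting point without retracing its path, and the gains of a deviation need not cancel.
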